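\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}_0}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{How Much Ambiguity Does It Take to Reject Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein and Ji show that a time-consistent maxmin decision-maker may decline
to learn about Ellsberg's ambiguous urn. With two hypotheses whose prior odds
are known up to a factor $K$, she declines when the cost of sampling exceeds a
cutoff of order $1/K$. We ask how far the cutoff can fall, as $K\to\infty$, in
a fixed problem with finitely many hypotheses and a default action that is
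suboptimal under each of them. With a scalar Brownian signal, or with draws
from a two-color urn, the cutoff is at least $K^{-1-o(1)}$. With a Brownian
signal of any dimension it is at least $K^{-1-\log4-o(1)}$, while three-color
examples bring it down to $K^{-\gamma}$ for any $\gamma<\log4$. With draws
from a six-color urn there is no universal exponent: for every $\gamma$, a
suitable family of compositions and suitably centered priors bring the cutoff
down to $K^{-\gamma}$.
\end{abstract}

\section{Introduction}

A decision-maker (DM) can take a default action at once, or she can pay $c$
per unit time to observe a signal about an unknown parameter $\theta$. The
parameter has finitely many possible values, and she would abandon the default
if she knew which one was true. She has a set of priors, and her preference is
maxmin and time-consistent. Epstein and Ji (2020), EJ below, solve this
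problem for Ellsberg's urn with two possible compositions and a Brownian
signal. They find that it can be optimal to reject learning altogether, so
that ambiguity need not fade when there is an opportunity to learn.

When information is cheap, however, their solution needs a great deal of
ambiguity to deliver this conclusion. If the prior odds range from $1/K$ to
$K$, then $K$ must be at least of order $1/c$. We ask how far this requirement
can be lowered when there are more hypotheses. The odds between each pair of
hypotheses are still confined within a factor $K$ of a reference value, so no
pair is more ambiguous than the pair in EJ. All results concern a fixed
problem with $K$ large and $c$ small. The answer depends on the signal, and we
study two kinds.

The first is a Brownian motion with drift $\theta$. If the signal is scalar,
then additional hypotheses do not improve on the power of $c$ found by EJ. If
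it is a vector, they can. For an urn with three colors, \textit{ambiguity
$K=c^{-0.73}$ can suffice for learning to be rejected}. There is a limit to
such improvements: \textit{for any finite number of hypotheses and any
dimension, ambiguity $K\leq c^{-0.41}$ does not suffice once $c$ is small}.
The exponents behind these numbers are $1/\log4$ and $1/(1+\log4)$. We do not
determine where between them the best exponent lies.

In the second setting DM draws balls from the urn, with replacement. With two
colors the power of $c$ again cannot be improved. One might expect a bound
like the Brownian one to hold for any number of colors, but it fails.
\textit{For every $\delta>0$ there is a six-color urn problem in which
ambiguity $K=c^{-\delta}$ suffices for learning to be rejected.} This is so
even though drawing one ball and betting on its color wins with probability at
least $0.99$ under every hypothesis. The reference prior in this example
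varies with $K$. It can be taken to be uniform if the number of colors is
allowed to depend on $\delta$.

These results have a common explanation. Time-consistency makes DM act as if
an adversary, Nature, could generate each observation from any hypothesis that
trails the leading one by a factor less than $K$. With two hypotheses, DM
escapes from Nature by one lucky run of data. With more, she must eliminate
one rival after another, and the question is whether Nature can use the
surviving rivals to bring back those already eliminated. Under Gaussian noise
there is a point of no return, whose distance does not depend on the
dimension. In our examples with draws, Nature can undo leads that are
arbitrarily large multiples of $\log K$.

We turn to related literature. The preference model is due to Chen and Epstein
(2002) and Epstein and Schneider (2003), with learning added by Epstein and
Schneider (2007) and EJ. Our measure of ambiguity comes from the density-ratio
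classes of DeRobertis and Hartigan (1981). The closest result is the two-point
formula of EJ, and we know of no published bound on their cutoff for more
hypotheses. Auster, Che and Mierendorff (2024) study a two-state Wald problem
in which prior-by-prior updating makes preference time-inconsistent. Che, Li
and Luo (2026) study minimax regret when signal precision is ambiguous, and
Lim and Park (2026) axiomatize dynamically consistent statistical criteria.
Adversaries who choose the law of each observation appear in robust testing
(Brand\~{a}o et al.\ 2020; Fau{\ss}, Zoubir and Poor 2020; Modak et al.\
2025). There the adversary's menu is part of the specification of a
hypothesis. Here it shrinks and expands with the likelihoods that the
adversary has helped to produce.

Several tools are borrowed. Exponential supermartingales are the standard way
to bound exit times (Hajek 1982; Freidlin and Wentzell 1984). The point of no
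return comes from a quantitative form of the potential argument for fictitious
play in games with identical interests (Monderer and Shapley 1996; see Leslie
and Collins 2006 for approximate best responses). The six-color example
exploits the Occam factors of Bayesian model comparison (MacKay 1992), and the
example with a uniform reference prior uses the squared polynomials of Gale
(1963).

Section 2 describes preference. The results on rejection of learning are
stated in \S3. A general sufficient condition for rejection, from which all
the examples follow, is given in \S4. Proofs are in \S5.

\section{Recursive utility with finitely many hypotheses}

Let $\Theta$ be a finite set with $n\geq2$ elements. Given $\theta$, the
signal takes one of two forms.

\begin{description}
\item[Brownian signal] $\Theta\subset\R^d$, and DM observes
$Z_t=\theta t+B_t$, where $B$ is a standard $d$-dimensional Brownian motion.

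\item[Draws] At $t=1,2,\dots$, DM observes independent colors from
$\{1,\dots,k\}$ with law $p_\theta$. The vectors $p_\theta$ are distinct and
strictly positive.
\end{description}

\noindent We work on the space of signal paths, with its natural filtration
$\{\G_t\}$.

For a strictly positive reference prior $\pi$ and $K>1$, let
\[
\M(\pi,K)=\left\{\mu:\ \frac{\mu(\theta)}{\pi(\theta)}\leq
K\,\frac{\mu(\theta')}{\pi(\theta')}\ \text{ for all }\theta,\theta'\right\}.
\]
A nonempty compact convex set of priors $\M_0$ has \emph{ambiguity at most
$K$} if it is contained in $\M(\pi,K)$ for some $\pi$. Throughout, logarithms
are natural and $L=\log K$.

Updating each prior by Bayes' rule gives the set of posteriors $\M_t$. A
strategy for Nature is a progressively measurable process $(\nu_t)$ with
$\nu_t\in\M_t$. It determines a law for the signal as follows. In the Brownian
case, let $\hat\theta_t$ be the mean of $\nu_t$. Girsanov's Theorem gives a
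law under which
\[
W_t=Z_t-\int_0^t\hat\theta_s\,ds
\]
is a standard Brownian motion. In the case of draws, the color at $t+1$ has
conditional law $\sum_\theta\nu_t(\theta)p_\theta$. The set of all laws
obtained in this way is denoted $\Pc$. It is the rectangular set of predictive
priors used by EJ, extended to vector signals, or its discrete-time
counterpart. DM evaluates a random payoff by its least expectation over $\Pc$.

\section{Rejection of learning}

\subsection{The problem and a lower bound on the cutoff}

There is a finite set of actions, with payoffs $u(a,\theta)\in[0,1]$. One
action, the default, pays a constant $u_0$. As in EJ, the default would never
be chosen if $\theta$ were known:
\begin{equation}
u_0<u_*\equiv\min_\theta\max_a u(a,\theta). \label{default}
\end{equation}
A \emph{problem} consists of $\Theta$, a signal, and payoffs satisfying
(\ref{default}). In an \emph{Ellsberg problem with $k$ colors}, $\theta$
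determines the composition $p_\theta$ of the ambiguous urn. A bet on color $i$
from that urn pays $p_\theta(i)$, and the default is a bet on the risky urn,
which pays $1/k$.

The payoff from stopping at $t$ and the value of the problem are
\[
X_t=\max_a\min_{\mu\in\M_t}\int u(a,\theta)\,d\mu,\qquad
v=\sup_\tau\inf_{P\in\Pc}E_P(X_\tau-c\tau),
\]
where $\tau$ ranges over stopping times with
$\sup_{P\in\Pc}E_P\tau<\infty$. Say that \emph{learning is rejected} if
$v=u_0$, that is, if it is optimal to take the default at time $0$. The
\emph{cutoff} $c^*(K)$ is the infimum of the costs $c>0$ at which learning is
rejected for some $\M_0$ with ambiguity at most $K$ ($\inf\emptyset=\infty$).

The benchmark is Theorem 3.1(i) in the arXiv version of EJ. There
$\Theta=\{-\alpha,\alpha\}$, the proportion of red is $\frac12+\theta$, the
signal is Brownian, and $\M_0=\M(\pi,K)$ with $\pi$ uniform. (Their parameter
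$\epsilon$ is $(K-1)/(K+1)$.) With unit volatility, learning is rejected if
and only if
\begin{equation}
c\geq\frac{2\alpha^3}{K-K^{-1}+2\log K}. \label{EJ}
\end{equation}
Our first result limits how far the order $1/K$ can be improved.

\begin{theorem}\label{thm-lower}
Fix a problem with a Brownian signal or with draws from two colors. Let
$\bar\gamma=1+\log4$ if the signal is Brownian with $d\geq2$, and
$\bar\gamma=1$ otherwise. For every $\eta>0$ there is $K_0$ such that, if
$K\geq K_0$ and $\M_0$ has ambiguity at most $K$, then some stopping time
$\tau$ satisfies
\[
X_\tau\geq u_*-\eta\quad\text{and}\quad
\sup_{P\in\Pc}E_P\tau\leq K^{\bar\gamma+\eta}.
\]
Consequently, $c^*(K)\geq K^{-\bar\gamma-o(1)}$ as $K\to\infty$.
\end{theorem}

The stopping rule is to sample until all posteriors agree on one hypothesis.
The threshold $K_0$ depends on the problem and on $\eta$, but not on the
reference prior. By (\ref{EJ}), the exponent $1$ is best possible for scalar
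Brownian signals.

\subsection{Three colors and a Brownian signal}

In EJ, DM knows the size of the bias in the ambiguous urn but not its
direction. With three colors, directions form a circle. Let $e_1,e_2,e_3$ be
unit vectors in $\R^2$ that sum to zero, let $\Theta$ be the vertex set of a
regular $n$-gon inscribed in the unit circle, and for a fixed
$0<\alpha<\frac13$ let
\begin{equation}
p_\theta(i)=\tfrac13+\alpha\,\theta\cdot e_i. \label{three}
\end{equation}
DM observes the planar signal $Z_t=\theta t+B_t$. Condition (\ref{default})
holds because $u_*\geq\frac13+\frac\alpha2$.

\begin{theorem}\label{thm-three}
Let $0<\gamma<\log4$ and fix $n$ sufficiently large. In the Ellsberg problem
(\ref{three}), let $\M_0=\M(\pi,K)$ with $\pi$ uniform. Then, for all large
$K$, learning is rejected whenever $c\geq K^{-\gamma}$.
\end{theorem}

Since $\log4\approx1.386$, the cutoff is smaller than (\ref{EJ}) by a power of
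$K$. For intuition, suppose that $|Z_t|=rL$. A hypothesis at angle $\psi$ from
$Z_t$ is within a factor $K$ of the leader when $r(1-\cos\psi)<1$. For
$r<\frac12$, Nature can use the hypothesis opposite to the leader, as she does
in EJ. Beyond that radius the opposite hypothesis is out of reach, but oblique
ones remain, and they supply an inward drift $1/r-1$ until $r=1$. The chance
of an excursion that overcomes this drift is about $K^{-b}$, where
\begin{equation}
b=2\int_0^1\min\{1,\,1/r-1\}\,dr=\log4. \label{log4}
\end{equation}

\subsection{Drawing balls from the urn}

\begin{theorem}\label{thm-draws}
Let $\gamma>0$. In each of the following cases there is an Ellsberg problem
with draws such that, for all large $K$ and $\M_0=\M(\pi,K)$, learning is
rejected whenever $c\geq K^{-\gamma}$:

(i) there are six colors, and $\pi$ is a suitable function of $K$;

(ii) there are $6m+2$ colors, for any given integer $m\geq3e^{\gamma+1}$, and
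$\pi$ is uniform.

\noindent In both cases the compositions $p_\theta$ do not depend on $K$, and
under every $\theta$ a bet on the color of the first ball drawn wins with
probability at least $0.99$.
\end{theorem}

Thus Theorem \ref{thm-lower} has no counterpart for six colors, whatever
exponent one proposes. In (i), the leading hypotheses fall roughly into two
families, which disagree about two main colors. The other four colors form two
pairs, one attached to each family. As balls from a pair accumulate, the
family attached to it is charged a small, logarithmically growing Occam
factor. If one family moves far ahead, Nature produces balls from its pair
until the lead has gone. She then produces the main colors, which restores the
initial position.

\begin{remark}
Rejection at these costs is due to time-consistency. In any problem, a long
fixed sample followed by the best action for the maximum likelihood estimate
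yields nearly $u_*$ under every $\theta$, before sampling costs. Hence a
maxmin agent who can commit, and who evaluates each plan by one worst prior,
beats the default at all costs below a threshold that is independent of $K$.
\end{remark}

\begin{remark}
The examples concern orders of magnitude. The values of $K$ at which they take
effect may be very large. We leave open whether the exponent is bounded for
draws with three, four or five colors.
\end{remark}

\section{A general condition for rejection}

The examples have a common structure. Suppose that $\Theta\subset\R^d$ and
that one of the following holds.
\begin{itemize}
\item The signal is Brownian and $|\theta|=1$ on $\Theta$. Put $S_t=Z_t$ and
$\Phi(\theta)=|\theta|^2$.

\item The signal consists of draws, and
$p_\theta(i)=\exp(g_i\cdot\theta-\omega_i)$ for some $g_i\in\R^d$ and
$\omega_i\in\R$. Let $S_t$ be the sum of the vectors $g_i$ over the first $t$
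colors drawn, and put $\Phi(\theta)=\sum_i\exp(g_i\cdot\theta-\omega_i)$.
\end{itemize}
In either case $\Phi$ is defined on $\R^d$ and equals $1$ on $\Theta$. Given
$y_0\in\R^d$ and $V:\Theta\to\R$, define
\begin{equation}
\pi(\theta)\propto K^{\theta\cdot y_0-V(\theta)},\qquad Y_t=y_0+S_t/L.
\label{pi}
\end{equation}
The posterior of $\pi$ is then proportional to
$K^{\theta\cdot Y_t-V(\theta)}$. The amount by which $\theta$ trails the
leader, in units of $L$, is $\Delta(\theta,Y_t)$, where
\[
\Delta(\theta,y)=\max_{\theta'\in\Theta}\{\theta'\cdot y-V(\theta')\}
-\{\theta\cdot y-V(\theta)\}.
\]

A \emph{barrier of height $b>0$} is a nonnegative $C^2$ function $w$ on an
open set $O\ni y_0$, such that $w(y_0)=0$ and
$U=\{y\in O:w(y)\leq b\}$ is compact.

\begin{theorem}\label{thm-trap}
Let $w$ be a barrier of height $b$ and let $0<\epsilon<b$. Assume:

(a) for each $y\in U$ and each action $a$ other than the default, some
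$\theta\in\Theta$ has $\Delta(\theta,y)<1$ and $u(a,\theta)<u_0$;

(b) for each $y\in U$ with $w(y)\geq\epsilon$, some $\theta\in\Theta$ has
$\Delta(\theta,y)<1$ and $\Phi(\theta+\nabla w(y))<1$.

\noindent Let $\gamma<b-\epsilon$, and let $\M_0=\M(\pi,K)$ with $\pi$ given
by (\ref{pi}). Then, for all large $K$, learning is rejected whenever
$c\geq K^{-\gamma}$.
\end{theorem}

Condition (b) is geometric. The hypotheses lie on the boundary of the convex
set $\{\Phi\leq1\}$, and a step $\nabla w$ from one of those within Nature's
reach must land inside that set. For Brownian signals the set is a ball. For
draws it can be made close to any polytope, with one color for each facet.

To make this precise, let $g_1,\dots,g_k$ be nonzero vectors that span $\R^d$,
and let
\[
H=\{\theta\in\R^d:\ g_i\cdot\theta\leq\omega_i,\ i=1,\dots,k\}.
\]
A point of $H$ has \emph{color $i$} if the $i$th constraint, and no other, is
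binding there. Let $w$ be a barrier of height $b$. Take $V:H\to\R$ and a
continuous $h:U\to\R$ with $\theta\cdot y-V(\theta)\leq h(y)$ on $H\times U$.
Call $\theta\in H$ \emph{available at $y$} if
\begin{equation}
\theta\cdot y-V(\theta)>h(y)-1. \label{avail}
\end{equation}

\begin{lemma}\label{lem-poly}
Assume:

(a) at each $y\in U$, points of two different colors are available;

(b) at each $y\in U\setminus\{y_0\}$, some colored point $\theta$ is available
for which $\theta+\nabla w(y)$ satisfies all $k$ constraints strictly.

\noindent Then, for every $\gamma<b$, the conclusions of Theorem
\ref{thm-draws} hold for some Ellsberg problem with $k$ colors and some $\pi$
depending on $K$. If $V=0$ and $y_0=0$, then $\pi$ is uniform.
\end{lemma}

The proof of Theorem \ref{thm-lower} runs in the opposite direction. Suppose
that the hypotheses within Nature's reach lie in a ball of radius $r$. We show
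that (i) if the data happen to follow the current leader for slightly longer
than $2L/r^2$, then with high probability the radius falls permanently by a
fixed factor; and (ii) this happens with probability at least about
$K^{-1-\log4}$, whatever Nature does. The number of reductions needed depends
on $\Theta$. Because they are permanent, their waiting times add, and the
exponent is unaffected.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm-trap}}

Since $\Theta$ is finite and $U$ is compact, there is $\kappa>0$ such that (a)
and (b) hold with ``$<1$'' replaced by ``$\leq1-\kappa$''. Let $\mu^\theta$ be
obtained from $\pi$ by multiplying the weight of $\theta$ by $K$ and
normalizing. It belongs to $\M_0$. If $\Delta(\theta,Y_t)\leq1-\kappa$, its
posterior $\mu_t^\theta$ puts mass at most $nK^{-\kappa}$ off $\theta$.
Therefore (a) implies, for large $K$,
\begin{equation}
X_t=u_0\quad\text{whenever }Y_t\in U. \label{flat}
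\end{equation}

Define $P\in\Pc$ by the following strategy. If $Y_t\in U$ and
$w(Y_t)\geq\epsilon$, Nature uses $\mu_t^\theta$, where $\theta$ is the first
element of $\Theta$, in a fixed order, that satisfies (b) with margin
$\kappa$. Otherwise she uses the posterior of $\pi$. Let $\sigma$ be the first
time at which $w(Y_t)\geq b$, and let $F_t=K^{w(Y_t)}$. Because $U$ is compact
and any jumps of $Y$ are $O(1/L)$, $Y$ stays in $O$ up to and including time
$\sigma$.

Let $t<\sigma$ and $w(Y_t)\geq\epsilon$. In the Brownian case, It\^{o}'s
formula shows that $F$ has drift
\[
F_t\left[\hat\theta_t\cdot\nabla w+\tfrac12|\nabla w|^2+O(1/L)\right]
=\tfrac12F_t\left[\Phi(\theta+\nabla w)-1+o(1)\right].
\]
In the case of draws,
$L[w(y+g_i/L)-w(y)]=g_i\cdot\nabla w(y)+O(1/L)$, so that
\[
E_P[F_{t+1}-F_t\mid\G_t]=F_t\left[\Phi(\theta+\nabla w)-1+o(1)\right].
\]
The error terms are uniform on $U$, and both expressions are negative for
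large $K$. Where $w(Y_t)<\epsilon$, the same expansions bound the drift by
$CK^\epsilon$, with $C$ independent of $K$. Hence, for any admissible $\tau$
and any $t$,
\[
E_PF_{t\wedge\tau\wedge\sigma}\leq1+CK^\epsilon E_P\tau.
\]
Now $F\geq1$ and $F_\sigma\geq K^b$. Letting $t\to\infty$ gives
$(K^b-1)P(\sigma\leq\tau)\leq CK^\epsilon E_P\tau$. By (\ref{flat}) and
$X_\tau\leq1$,
\[
E_P(X_\tau-c\tau)\leq u_0+\left(\frac{CK^\epsilon}{K^b-1}-c\right)E_P\tau.
\]
This is at most $u_0$ when $c\geq K^{-\gamma}$ and $K$ is large. \done

\subsection{Proof of Lemma \ref{lem-poly}}

Choose $\epsilon\in(0,b)$ with $\gamma<b-\epsilon$. For fixed $\theta$, the
conditions in the lemma are open in $y$. By compactness, a finite set
$\Theta_0$ of colored points satisfies (a) on $U$ and (b) on
$U\cap\{w\geq\epsilon\}$, with a uniform margin in all the strict
inequalities.

Let $M$ be large and let $\theta\in\Theta_0$ have color $i$. The sum
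\[
\sum_j\exp\{M[g_j\cdot(\theta-tg_i)-\omega_j]\}
\]
exceeds $1$ at $t=0$. At $t=M^{-1/2}$ it tends to $0$ as $M\to\infty$. So it
equals $1$ at some intermediate point $\theta^M=\theta-tg_i$, and its terms
there define a composition $p_{\theta^M}$. We have $\theta^M\to\theta$ and
$p_{\theta^M}(i)\to1$. The compositions are distinct for large $M$ because the
$g_j$ span $\R^d$.

Take $\Theta=\{\theta^M:\theta\in\Theta_0\}$, with data $(Mg_j,M\omega_j)$,
and give $\theta^M$ the weight $V(\theta)$. Uniformly on $U$,
\[
\Delta(\theta^M,y)\leq h(y)-\theta\cdot y+V(\theta)+o(1)\qquad(M\to\infty),
\]
which is below $1$ when $\theta$ is available with the uniform margin. For the
points supplied by (b), every term of $\Phi(\theta^M+\nabla w(y))$ tends to
$0$, uniformly in $y$. This gives condition (b) of Theorem \ref{thm-trap}.
Given a bet on color $j$, some point of another color is available, and there
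the bet pays $o(1)<1/k$. This gives condition (a).

Finally, $\sum_jp_{\theta^M}(j)^2\to1$, which gives both (\ref{default}) and
the assertion about the first ball. Fix a sufficiently large $M$ and apply
Theorem \ref{thm-trap}. \done

\subsection{Proofs for the examples}

\noindent\textbf{Proof of Theorem \ref{thm-three}}: Take $V=0$, $y_0=0$ and
$\gamma<b-\epsilon<b<\log4$. By the integral in (\ref{log4}), there is a
smooth $f$ on $[0,1)$, equal to $r^2$ near $0$, with $\sup f>b$ and
\[
0<f'(r)<2\min\{1,\,1/r-1\},\qquad 0<r<1.
\]
Then $w(y)=f(|y|)$ is a barrier of height $b$ on the open unit disc. Note that
$\Delta(\theta,y)\leq|y|-\theta\cdot y$.

We first allow $\theta$ to be any unit vector. Given $y\in U$ and a color $i$,
one of the two unit vectors orthogonal to $e_i$ has $\theta\cdot y\geq0$.
Since $|y|<1$, a small rotation of it satisfies $|y|-\theta\cdot y<1$ and
$\theta\cdot e_i<0$, as required in (a). If $r=|y|>0$, choose a unit vector
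with
\[
1-1/r<\theta\cdot y/r<-f'(r)/2.
\]
Then $|y|-\theta\cdot y<1$ and
$|\theta+\nabla w|^2=1+f'(r)[2\theta\cdot y/r+f'(r)]<1$, as required in (b).

By compactness, finitely many unit vectors serve for all the relevant $y$,
with a uniform margin. For large $n$ they can be replaced by nearby vertices
of the $n$-gon. Apply Theorem \ref{thm-trap}. \done

\noindent\textbf{Proof of Theorem \ref{thm-draws}(i)}: We apply Lemma
\ref{lem-poly} in $\R^5$. Write $\theta=(\xi,-q_1,\dots,-q_4)$, and let $H$ be
the simplex defined by the six constraints
\[
q_j\geq0\quad(\text{colors }j=1,\dots,4),\qquad
\pm\xi+\sum_jq_j\leq1\quad(\text{colors }\pm).
\]

\noindent\textbf{Step 1} (the barrier). Write
$y=(z,a_1,\dots,a_4)\in O=\R\times(0,\infty)^4$ and $s_j=\log a_j$. Put
$\beta=\frac1{10}$ and $f(x)=\frac\beta4\log(1+x^2)$, so that
$|f'|\leq\beta/4$ and $0\leq xf'(x)\leq\beta/2$. Choose $\rho\geq1$ with
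$b\equiv f(\rho)>\gamma$. Let
\[
\lambda=\frac{\beta}{2\rho},\qquad\zeta=\frac{\beta}{4\rho},
\]
and choose $\kappa>0$ with
$4\sqrt{\kappa b}<\lambda\min_{[\beta,\rho]}f'$. Define
\begin{align*}
x&=z-\tfrac\lambda2(s_1+s_2-s_3-s_4),\\
w(y)&=f(x)+f(s_1-s_2)+f(s_3-s_4)+\kappa\sum_j(s_j-s^*)^2.
\end{align*}
The map $y\mapsto(x,s)$ is a diffeomorphism of $O$ onto $\R^5$. In these
coordinates $w$ has compact sublevel sets, and it has positive derivative
along rays from the point $y_0$ at which $x=0$ and all $s_j=s^*$. Thus $w$ is
a barrier of height $b$ whose only critical point is $y_0$. On $U$,
\[
|x|,\ |s_1-s_2|,\ |s_3-s_4|\leq\rho,\qquad|s_j-s^*|\leq\sqrt{b/\kappa}.
\]
Choose $s^*$ so large that $2\beta\sum_j1/a_j\leq\zeta$ on $U$.

Write $\nabla w(y)=\phi=(\phi_0,\dots,\phi_4)$ for the gradient in the
original coordinates. Then $\phi_0=f'(x)$ and
\[
a_1\phi_1=-\tfrac\lambda2f'(x)+f'(s_1-s_2)+2\kappa(s_1-s^*),
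\]
with analogous formulas for $j=2,3,4$. It follows that, on $U$,
\begin{gather}
|\phi_j|<\beta/a_j\qquad(j=1,\dots,4), \label{small}\\
a_1\phi_1+a_2\phi_2\leq-\lambda f'(x)+4\sqrt{\kappa b},\qquad
a_3\phi_3+a_4\phi_4\leq\lambda f'(x)+4\sqrt{\kappa b}. \label{pairs}
\end{gather}

\noindent\textbf{Step 2} (availability). Let
\[
h(y)=|x|-\tfrac\lambda2\sum_js_j,\qquad
V(\theta)=\max_{y'\in U}\{\theta\cdot y'-h(y')\}.
\]
We claim that $\theta\in H$ is available at $y\in U$ provided that
$|x|-\xi x\leq2\beta$ and that $q_j=\beta/a_j$ for all $j$, except possibly
for one index at which $q_j=0$.

Let $y'\in U$, $D_j=s_j'-s_j$ and
$\lambda_\pm=\lambda(1\pm\xi)/2\in[0,\lambda]$. From $|x'|\geq\xi x'$,
\begin{align*}
h(y')-h(y)-\theta\cdot(y'-y)\geq-2\beta
&+\sum_{j=1,2}\left[q_ja_j(e^{D_j}-1)-\lambda_+D_j\right]\\
&+\sum_{j=3,4}\left[q_ja_j(e^{D_j}-1)-\lambda_-D_j\right].
\end{align*}
Each pair contains an index $j$ with $q_ja_j=\beta$, and the other index $j'$
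satisfies $D_{j'}\leq D_j+2\rho$. Each sum is therefore at least
\[
\beta e^{D_j}-2\lambda_\pm D_j-2\beta-2\lambda\rho\geq-3\beta,
\]
because $0\leq2\lambda_\pm\leq\beta$ and $2\lambda\rho=\beta$. Minimizing over
$y'$ gives $\theta\cdot y-V(\theta)-h(y)\geq-8\beta>-1$, which is
(\ref{avail}).

\medskip
\noindent\textbf{Step 3} (Nature's choice). Fix $y\in U$ and
$j\in\{1,\dots,4\}$. Set
\[
q_j=0,\qquad q_i=\beta/a_i\ \ (i\neq j),\qquad
\xi=\sgn(x)(1-|\phi_0|-2\zeta).
\]
This point has color $j$. It is available because
$|x|-\xi x=|x|(|\phi_0|+2\zeta)\leq\beta$. So (a) holds. Adding $\phi$
replaces $\xi$ by $\xi+\phi_0$ and each $q_i$ by $q_i-\phi_i$. We have
$|\xi+\phi_0|\leq1-2\zeta$. By (\ref{small}),
$\sum_i(q_i-\phi_i)\leq\zeta$ and $q_i-\phi_i>0$ for $i\neq j$. Thus this
point satisfies (b) whenever $\phi_j<0$.

It remains to treat $y\neq y_0$ with $\phi_1,\dots,\phi_4\geq0$. Then
(\ref{pairs}) and the choice of $\kappa$ imply $|x|<\beta$. Since
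$\phi\neq0$, there is a sign $\varsigma$ with
$\varsigma\phi_0-\sum_{j=1}^4\phi_j<0$. Set $q_j=\beta/a_j$ for all $j$ and
$\xi=\varsigma(1-\sum_jq_j)$. This point has color $\varsigma$, and it is
available because $|x|-\xi x\leq2\beta$. After $\phi$ is added, constraint
$\varsigma$ is strict by the choice of sign, and constraints $1,\dots,4$ are
strict by (\ref{small}). The left side of constraint $-\varsigma$ is at most
$-1+\zeta+\beta/4<1$. So (b) holds here too. \done

\noindent\textbf{Proof of Theorem \ref{thm-draws}(ii)}: Let $d=3m+1$. Let
$\Pi$ be the orthogonal projection of $\R^d$ whose kernel consists of the
vectors $(Q(1),\dots,Q(d))$, where $Q$ is a polynomial of degree at most $2m$.
For small $\zeta>0$, let $H$ be the perturbed cube defined by the $2d=6m+2$
constraints
\[
\pm\theta_i-\zeta(\Pi\theta)_i\leq1\qquad(\text{colors }(i,\pm)).
\]
The perturbation has the following property. If $J\subset\{1,\dots,d\}$ has
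$m$ elements and $\phi\neq0$, then
\begin{equation}
|\phi_i|+\zeta(\Pi\phi)_i>0\quad\text{for some }i\notin J. \label{span}
\end{equation}
Suppose not. Then $\Pi\phi\leq0$ off $J$. But $\Pi\phi$ is orthogonal to
$Q(t)=\prod_{j\in J}(t-j)^2$, so $\Pi\phi$ vanishes off $J$, and hence so does
$\phi$. Orthogonality to a polynomial that interpolates $\Pi\phi$ on $J$ now
gives $\Pi\phi=0$. Thus $\phi$ is given by a polynomial of degree at most $2m$
with $2m+1$ zeros, contradicting $\phi\neq0$.

Take $y_0=0$ and define, on $O=\{N<m/3\}$,
\[
N(y)=\sum_j(y_j^2+d^{-2})^{1/2},\qquad w=\log N-3(N-1)/m.
\]
Here $N\geq\max\{1,\|y\|_1\}$. The function $w$ is increasing in $N$ on $O$,
with supremum $\log(m/3)-1+3/m>\gamma$. So it is a barrier of some height
$b>\gamma$. On $U$, the gradient $\phi=\nabla w(y)$ satisfies
\[
\sgn\phi_j=\sgn y_j,\qquad|\phi_j|\leq1-3/m,\qquad y\cdot\phi\leq1-3N/m.
\]
Below, constants depend only on $m$. Since $\|\theta\|_\infty\leq1+C\zeta$ on
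$H$, we may take $V=0$ and $h(y)=(1+C\zeta)\|y\|_1$.

Given $y\in U$, let $J$ index its $m$ largest coordinates in absolute value.
Then $|y_i|\leq N/m$ for $i\notin J$. For such $i$ and either sign
$\varsigma$, set
\[
\theta_j=\sgn(y_j)(1-\sqrt\zeta-|\phi_j|)\qquad(j\neq i),
\]
and choose $\theta_i=\varsigma+O(\zeta)$ so that constraint $(i,\varsigma)$
binds. For $j\neq i$, both $|\theta_j|$ and $|\theta_j+\phi_j|$ are at most
$1-\sqrt\zeta$. Also, $-\varsigma\theta_i$ and $-\varsigma(\theta_i+\phi_i)$
are at most $O(\zeta)$. Hence, for small $\zeta$, all constraints other than
$(i,\varsigma)$ are strict at both $\theta$ and $\theta+\phi$. Moreover,
\[
h(y)-\theta\cdot y\leq y\cdot\phi+2|y_i|+O(\sqrt\zeta)
\leq1-1/m+O(\sqrt\zeta)<1.
\]
So points of both colors $(i,\pm)$ are available, which is (a) of Lemma
\ref{lem-poly}. If $y\neq0$, choose $i$ by (\ref{span}) and choose $\varsigma$
with $\varsigma\phi_i=-|\phi_i|$. Then constraint $(i,\varsigma)$ is also
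strict at $\theta+\phi$, which is (b). \done

\subsection{Proof of Theorem \ref{thm-lower}}

Fix $\eta\in(0,1)$, and let $\Lambda=(1+\eta)L$, $\M_0\subset\M(\pi,K)$ and
$P\in\Pc$. It suffices to prove the bound on $E_P\tau$ with an exponent that
tends to $\bar\gamma$ as $\eta\to0$. All error terms refer to $K\to\infty$.
They may depend on the problem and on $\eta$, but are uniform in $\pi$,
$\M_0$, $P$, the starting time and the history.

Let $x_t(\theta)$ be $\log\pi(\theta)$ plus the log-likelihood of $\theta$ at
time $t$, and let
$\delta_t(\theta)=\max_{\theta'}x_t(\theta')-x_t(\theta)$. Call $\theta$ a
\emph{leader} if $\delta_t(\theta)=0$, and a \emph{contender} if
$\delta_t(\theta)<\Lambda$. For $\nu\in\M_t$ and large $K$,
\begin{equation}
\nu(\theta)\leq Ke^{-\delta_t(\theta)},\qquad
\int\delta_t\,d\nu\leq L+\log n\leq\Lambda. \label{post}
\end{equation}
The first inequality follows by comparing $\theta$ with a leader. The second
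follows from the first, because the entropy of $\nu$ is at most $\log n$. Let
$\tau$ be the first time at which there is only one contender. By
(\ref{post}), $X_\tau\geq u_*-nK^{-\eta}$.

Assume for now that the signal is Brownian, so that
$x_t(\theta)=\log\pi(\theta)+\theta\cdot Z_t-t|\theta|^2/2$. If
$Z_{T+t}-Z_T=t\bar\theta+\varepsilon$ for vectors $\bar\theta$ and
$\varepsilon$, then completing the square gives
\begin{equation}
\delta_{T+t}(\theta)=\ell(\theta)-\min_\Theta\ell+O(|\varepsilon|),
\quad\text{where }\
\ell(\theta)=\delta_T(\theta)+\tfrac t2|\theta-\bar\theta|^2. \label{square}
\end{equation}

A \emph{trial} is a deterministic interval $[T,T+R]$, where $R$ is a fixed
positive multiple of $L$. Let $\theta^*$ be the first leader at $T$ in a fixed
order. The trial \emph{succeeds} if
\[
|Z_{T+t}-Z_T-t\theta^*|\leq L^{2/3}\qquad\text{for }0\leq t\leq R.
\]

\begin{lemma}\label{lem-trial}
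Let $D(t)$ be the largest value of $|\theta-\theta^*|$ among the time-$T$
contenders that satisfy $t|\theta-\theta^*|^2/2<\Lambda$. Conditional on
$\G_T$, the trial succeeds with probability at least $e^{-I-o(L)}$, where
$I=\frac12\int_0^RD(t)^2\,dt$.
\end{lemma}

\noindent\textbf{Proof}: On a successful path, apply (\ref{square}) with
$\bar\theta=\theta^*$. Each $\theta$ excluded from the definition of $D(t)$
has $\delta_{T+t}(\theta)\geq\Lambda-O(L^{2/3})$, and so by (\ref{post}) it
receives weight $o(1)$ from Nature. Hence
$|\hat\theta_{T+t}-\theta^*|\leq D(t)+o(1)$ on that path.

Let $Q$ agree with $P$ on $\G_T$ and give $Z$ the drift $\theta^*$ during the
trial. On $\G_{T+R}$,
\[
\log\frac{dP}{dQ}=\int_T^{T+R}(\hat\theta_s-\theta^*)\cdot(dZ_s-\theta^*ds)
-\frac12\int_T^{T+R}|\hat\theta_s-\theta^*|^2ds.
\]
Under $Q$, given $\G_T$, the first integral has mean zero and variance $O(L)$.
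With conditional $Q$-probability $1-o(1)$, therefore, that integral exceeds
$-L^{2/3}$ and the trial succeeds. On this event $dP/dQ\geq e^{-I-o(L)}$.
\done

The next lemma provides the point of no return.

\begin{lemma}\label{lem-return}
Suppose that the trial succeeds. Conditional on $\G_{T+R}$, the following
holds with probability $1-o(1)$: at every time from $T+R$ onward, the
contenders lie in some ball of squared radius $2\Lambda/R+o(1)$.
\end{lemma}

\noindent\textbf{Proof}: Let $\tilde\nu_s$ be the point mass at $\theta^*$ for
$s\leq R$, and let $\tilde\nu_s=\nu_{T+s}$ for $s>R$. For $t\geq R$, let
$\bar\nu_t=t^{-1}\int_0^t\tilde\nu_s\,ds$, and let $\bar\theta_t$ be its mean.
Then
\[
\varepsilon_t\equiv Z_{T+t}-Z_T-t\bar\theta_t
=\varepsilon_R+W_{T+t}-W_{T+R}.
\]
By Brownian scaling, $\sup_{t\geq R}t^{-2/3}|W_{T+t}-W_{T+R}|$ is distributed
as $R^{-1/6}$ times a fixed, almost surely finite random variable. It is
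independent of $\G_{T+R}$. Hence, with conditional probability $1-o(1)$, we
have $|\varepsilon_t|=O(t^{2/3})$ for all $t\geq R$. Work on this event.

Let $\ell_t(\theta)=\delta_T(\theta)+\frac t2|\theta-\bar\theta_t|^2$, and
consider the potential
\[
J_t=\frac1t\int\ell_t\,d\bar\nu_t
=\frac1t\int\delta_T\,d\bar\nu_t
+\frac12\int|\theta-\bar\theta_t|^2\,d\bar\nu_t.
\]
It is locally absolutely continuous, and $J_R=0$. The derivative of
$\bar\nu_t$ is $(\tilde\nu_t-\bar\nu_t)/t$. The derivative of $\bar\theta_t$
contributes nothing to $J_t'$, because $\bar\theta_t$ is the mean of
$\bar\nu_t$. Thus, for almost every $t>R$,
\begin{align*}
t^2J_t'&=\int\ell_t\,d(\tilde\nu_t-\bar\nu_t)-\int\delta_T\,d\bar\nu_t\\
&\leq\int(\ell_t-\min\ell_t)\,d\nu_{T+t}\ \leq\ \Lambda+O(t^{2/3}),
\end{align*}
by (\ref{square}) and (\ref{post}). Integration gives
$J_t\leq\Lambda/R-\Lambda/t+O(R^{-1/3})$. If $\theta$ is a contender at $T+t$,
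then (\ref{square}) and $\min\ell_t\leq tJ_t$ imply
\[
\tfrac12|\theta-\bar\theta_t|^2\leq\ell_t(\theta)/t
\leq J_t+\Lambda/t+O(t^{-1/3})\leq\Lambda/R+o(1).
\]
\done

\noindent\textbf{Brownian signals in any dimension.} Let $r_0$ be the diameter
of $\Theta$, and put
\[
r_j^2=r_0^2(1+\eta)^{-j},\qquad R_j=2(1+\eta)^2\Lambda/r_j^2.
\]
Fix $j^*$ such that $2r_{j^*}$ is less than the minimum distance between
hypotheses. If the contenders lie in a ball of radius $r_j$ at the start of a
trial of length $R_j$, then in Lemma \ref{lem-trial}
\[
I\leq\int_0^{R_j}\min\{2r_j^2,\,\Lambda/t\}\,dt
=\Lambda\left[1+\log\left(4(1+\eta)^2\right)\right].
\]
For large $K$, such a trial has conditional probability of success at least
$K^{-\Gamma}$, where
\[
\Gamma=(1+\eta)\left[1+\log\left(4(1+\eta)^2\right)\right]+\eta.
\]

Starting from any deterministic time, and conditioning on the history up to
that time, run stages $j=0,\dots,j^*-1$ in succession. Stage $j$ consists of
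$\lceil LK^\Gamma\rceil$ consecutive trials of length $R_j$. The total length
is a deterministic number $T^*=O(L^2K^\Gamma)$. Let $A_0$ be the sure event.
Let $A_{j+1}$ be the event that the contenders lie in some ball of radius
$r_{j+1}$ at every time from the end of stage $j$ onward.

Consider the event that every trial in stage $j$ both starts with the
contenders in a ball of radius $r_j$ and fails. By successive conditioning,
its probability is at most $e^{-L}$. If instead some trial in the stage
succeeds, apply Lemma \ref{lem-return} at the first success. Since
$2\Lambda/R_j=r_{j+1}^2/(1+\eta)$, the event $A_{j+1}$ then has conditional
probability $1-o(1)$. Therefore $P(A_j\setminus A_{j+1})=o(1)$.

Summing over the fixed number of stages, $A_{j^*}$ has probability at least
$\frac12$ for large $K$. On that event there is a single contender at the end
of the last stage. Repeating the schedule gives $P(\tau>iT^*)\leq2^{-i}$.
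Hence $E_P\tau\leq2T^*$, and $\Gamma\to1+\log4$ as $\eta\to0$.

\medskip
\noindent\textbf{Scalar Brownian signals.} Let $\theta<\theta'<\theta''$ be
hypotheses, with $\theta'=\lambda\theta+(1-\lambda)\theta''$. The signal
cancels from
\begin{equation}
x_t(\theta')-\lambda x_t(\theta)-(1-\lambda)x_t(\theta''), \label{triple}
\end{equation}
which is therefore a deterministic affine function of $t$. Its slope is
positive and does not depend on $\pi$. If all three hypotheses are contenders,
then (\ref{triple}) lies in $(-\Lambda,\Lambda)$. So there are at most two
contenders outside a union of at most $n^3$ deterministic intervals, each of
length $O(L)$.

Run consecutive trials of length
$R=4\Lambda/\min_{\theta\neq\theta'}|\theta-\theta'|^2$. All but $O(1)$ of
them start outside these intervals. Such a trial has at most one contender
besides $\theta^*$, so $I\leq\Lambda$ in Lemma \ref{lem-trial}. By
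(\ref{square}), a success leaves $\theta^*$ as the only contender. Thus
$E_P\tau=O(LK^{1+2\eta})$.

\medskip
\noindent\textbf{Draws from two colors.} Identify $\theta$ with the log-odds
of red. If $Z_t$ counts the red balls drawn, then
$x_t(\theta)=\log\pi(\theta)+\theta Z_t-t\log(1+e^\theta)$. Since
$\log(1+e^\theta)$ is strictly convex, the argument based on (\ref{triple})
applies unchanged.

Write $\mathrm{KL}(\theta,\theta')$ for the Kullback-Leibler divergence of
$p_\theta$ from $p_{\theta'}$. Use trials of length
$R=\lceil2\Lambda/\min_{\theta\neq\theta'}\mathrm{KL}(\theta,\theta')\rceil$.
Call a trial successful if $Z_{T+t}-Z_T$ stays within $L^{2/3}$ of
$tp_{\theta^*}(\text{red})$. On a successful path,
\[
x_{T+t}(\theta^*)-x_{T+t}(\theta)
=\delta_T(\theta)+t\,\mathrm{KL}(\theta^*,\theta)+O(L^{2/3}),
\]
so only one contender remains at the end.

Suppose that the trial starts with two contenders, $\theta^*$ and $\theta'$,
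and let $Q$ draw from $p_{\theta^*}$ during the trial. Then $\log(dQ/dP)$ is a
$Q$-martingale with bounded increments plus the sum of the divergences of
$p_{\theta^*}$ from Nature's one-step laws. On a successful path, (\ref{post})
shows that each of these laws is within $o(1)$ of a mixture of $p_{\theta^*}$
and $p_{\theta'}$. By convexity, its divergence is at most
$\mathrm{KL}(\theta^*,\theta')+o(1)$. Once
$t\,\mathrm{KL}(\theta^*,\theta')\geq\Lambda$, the divergence is $o(1)$. The
sum is therefore at most $\Lambda+o(L)$. With conditional $Q$-probability
$1-o(1)$, the trial succeeds and the martingale term is at most $L^{2/3}$. So
success has conditional $P$-probability at least $e^{-\Lambda-o(L)}$, and
again $E_P\tau=O(LK^{1+2\eta})$.

\medskip
In all cases, after renaming $\eta$, we have
$v\geq u_*-\eta-cK^{\bar\gamma+\eta}$ for large $K$. Rejection therefore
requires $c\geq(u_*-u_0-\eta)K^{-\bar\gamma-\eta}$. Since $\eta$ is arbitrary,
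(\ref{default}) gives the bound on $c^*(K)$. \done

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Auster, S., Y.-K. Che and K. Mierendorff (2024). Prolonged learning and
hasty stopping: the Wald problem with ambiguity. \emph{American Economic
Review} 114.
\item Brand\~{a}o, F., A. Harrow, J. Lee and Y. Peres (2020). Adversarial
hypothesis testing and a quantum Stein's lemma for restricted measurements.
\emph{IEEE Transactions on Information Theory} 66.
\item Che, Y.-K., L. Li and T. Luo (2026). Learning against Nature: minimax
regret and the price of robustness. arXiv:2602.15246.
\item Chen, Z. and L. Epstein (2002). Ambiguity, risk, and asset returns in
continuous time. \emph{Econometrica} 70.
\item DeRobertis, L. and J. Hartigan (1981). Bayesian inference using
intervals of measures. \emph{Annals of Statistics} 9.
\item Epstein, L. and S. Ji (2020). Optimal learning under robustness and
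time-consistency. \emph{Operations Research}, doi:10.1287/opre.2019.1899;
arXiv:1708.01890.
\item Epstein, L. and M. Schneider (2003). Recursive multiple-priors.
\emph{Journal of Economic Theory} 113.
\item Epstein, L. and M. Schneider (2007). Learning under ambiguity.
\emph{Review of Economic Studies} 74.
\item Fau{\ss}, M., A. Zoubir and H. V. Poor (2020). Minimax optimal
sequential hypothesis tests for Markov processes. \emph{Annals of Statistics}
48.
\item Freidlin, M. and A. Wentzell (1984). \emph{Random Perturbations of
Dynamical Systems}. Springer.
\item Gale, D. (1963). Neighborly and cyclic polytopes. \emph{Proceedings of
Symposia in Pure Mathematics} 7.
\item Hajek, B. (1982). Hitting-time and occupation-time bounds implied by
drift analysis with applications. \emph{Advances in Applied Probability} 14.
\item Leslie, D. and E. Collins (2006). Generalised weakened fictitious play.
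\emph{Games and Economic Behavior} 56.
\item Lim, C. and Y. Park (2026). Dynamically consistent statistical
decisions. arXiv:2607.10519.
\item MacKay, D. (1992). Bayesian interpolation. \emph{Neural Computation} 4.
\item Modak, E., M. Bakshi, B. K. Dey and V. Prabhakaran (2025). Sequential
adversarial hypothesis testing. arXiv:2511.10181.
\item Monderer, D. and L. Shapley (1996). Fictitious play property for games
with identical interests. \emph{Journal of Economic Theory} 68.
\end{list}

\end{document}
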